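\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imb}{Imb}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\title{Hermitian matrices for clustering arbitrary digraphs:\\
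Cheeger-type inequalities and the exact limit of approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directed graphs are often clustered by looking for groups of vertices between which most edges point the same way, and the Hermitian adjacency matrix is a standard tool for this task. Its known guarantees concern random block models or prescribed patterns of clusters. We determine how much cut imbalance can be found efficiently in an arbitrary digraph when the pattern is unknown.

Suppose that some partition into $k$ clusters has imbalance $c$. We show that an embedding given by a reweighted Hermitian matrix, followed by vector quantisation, finds $\ell$ clusters with imbalance $(1-o(1))s_\tau(c)$. Here $s_\tau$ is an explicit function and $\tau^2=0.8145\ldots\cdot(\ln\ell)/k$. Doing better is Unique-Games-hard, for every fixed $c$ and however $k$ and $\ell$ tend to infinity. In particular, the optimal guarantee with $k$ clusters is $(0.720\ldots+o(1))\,c\sqrt{(\ln k)/k}$, and $2^{\Theta(k)}$ clusters are necessary and sufficient to compete with the best $k$-clustering. The main ingredient is a theorem on Gaussian space: two weakly correlated Gaussian vectors, quantised separately, reveal no more about their correlation than one normal observation with an explicit variance.
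\end{abstract}

\section{Introduction}

Spectral clustering of undirected graphs is supported by two kinds of theorem. Results on random block models show that the method recovers planted clusters. Cheeger inequalities make no modelling assumption, and tie the spectrum of every graph to a combinatorial objective.

In a directed graph (digraph), the structure of interest is often a net flow between groups, such as migration from rural to urban counties. Cucuringu, Li, Sun and Zanetti~\cite{CLSZ} proposed to find such groups by embedding the vertices with the top eigenvectors of the Hermitian adjacency matrix and then running $k$-means. They proved a theorem of the first kind for a directed stochastic block model. On real data they judged a clustering by the \emph{imbalance} of the cuts between its clusters. This leaves two questions open. What does the Hermitian spectrum say about cut imbalance in an arbitrary digraph? Could a different efficient method find more imbalance?

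We answer both questions, with sharp constants as the number of clusters grows. Let $\Imb_k\in[0,1]$ be the largest total net flow between the parts of a $k$-partition, as a fraction of the total edge weight. We define a reweighted Hermitian eigenvalue $\Lambda_k$ and prove that every digraph satisfies
\[
\Imb_k\le\Lambda_k
\qquad\text{and}\qquad
\Imb_\ell\ge s_\tau(\Lambda_k)-o(\min\{1,\tau\}),
\qquad \tau=\sqrt{\frac{\kappa\ln\ell}{k}},
\]
where $\kappa=0.8145\ldots$ and $s_\tau$ is defined in~\eqref{eq:s}. The second inequality is algorithmic, and the algorithm has the same two stages as that of~\cite{CLSZ}: a Hermitian embedding and a quantisation. Under the Unique Games Conjecture, no point of the resulting trade-off can be improved in polynomial time. Without that conjecture, the same bounds are NP-hard to improve once the promised imbalance is divided by four.

The paper is organised as follows. Section~\ref{sec:model} defines the objective and the eigenvalues. Section~\ref{sec:algo} presents the algorithm and compares it with earlier methods. Section~\ref{sec:analysis} states the guarantees, the matching hardness results, and the Gaussian theorem behind them. All proofs are in the appendix.

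\paragraph{Notation.}
A digraph on $N$ vertices is given by weights $w(u,v)\ge0$ that sum to $1$; loops are allowed. For vertex sets $C,C'$, the weight of the edges from $C$ to $C'$ is $w(C,C')$. The Hermitian adjacency matrix has entries $A_{uv}=\ii\,(w(u,v)-w(v,u))$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ is the sum of the absolute values of the entries. For signed measures, $\|\cdot\|_1$ is the total mass of the absolute value. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. We write $\xi$ for an independent standard normal variable, $\Phi$ for its distribution function, and $\Delta_\ell$ for the probability simplex in $\R^\ell$. A standard complex Gaussian has density $\pi^{-1}e^{-|z|^2}$.

\section{Cut imbalance and reweighted eigenvalues}\label{sec:model}

Let $f$ assign a label in $[k]$ to each vertex, and let $C_a=f^{-1}(a)$. The \emph{imbalance} of $f$ is
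\begin{equation}\label{eq:imb}
\Imb(f)=\sum_{a<b}\bigl|w(C_a,C_b)-w(C_b,C_a)\bigr|
=\max_{\sigma}\sum_{u,v}w(u,v)\,\sigma_{f(u),f(v)},
\end{equation}
where $\sigma$ ranges over the skew-symmetric matrices in $[-1,1]^{k\times k}$. We set $\Imb_k=\max_f\Imb(f)$. The matrix $\sigma$ is the \emph{meta-graph} of the clustering, and it is part of the solution. If edges inside clusters count as half right, then $(1+\Imb(f))/2$ is the weight of the edges whose direction the best meta-graph predicts.

Up to a factor of two, \eqref{eq:imb} is the sum of the cut imbalance ratios of~\cite{CLSZ}, each multiplied by the weight of its cut. The scores in~\cite{CLSZ} multiply by cluster size or volume instead, and we do not treat those variants. The summands of~\eqref{eq:imb} also appear in~\cite{HAP} under the name trade flow.

\emph{Example.} In the block model of~\cite{CLSZ} with equal edge densities, an edge between $C_a$ and $C_b$ points towards $C_b$ with probability $F_{ab}$. The imbalance of the planted clustering tends to $k^{-2}\sum_{a,b}|2F_{ab}-1|$. For a complete meta-graph with noise $\eta$, this equals $(1-2\eta)(1-1/k)$. Now add $k$ isolated edges of negligible weight. The imbalance hardly changes. However, the degree-normalised Hermitian matrix acquires $2k$ eigenvalues $\pm1$ whose eigenvectors vanish on the original graph.

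The example shows that a worst-case theory cannot fix the normalisation in advance. For a purely imaginary Hermitian matrix $A'$, define
\[
\lambda^*(A')=\inf_D\bigl\|D^{-1/2}A'D^{-1/2}\bigr\|,
\]
where $D$ ranges over positive diagonal matrices of trace $2$. The degree matrix is one such choice. We also allow the edge weights to be changed at a cost:
\[
\Lambda_k=\inf_{A'}\Bigl\{\tfrac12\|A-A'\|_1+\sqrt{k}\,\lambda^*(A')\Bigr\},
\]
where $A'$ is supported on pairs of adjacent vertices. Let $\cZ$ be the set of positive semidefinite Hermitian $N\times N$ matrices with unit diagonal.

\begin{pro}\label{pro:sdp}
We have $\lambda^*(A)=\max_{Z\in\cZ}\sum_{u,v}w(u,v)\Im Z_{uv}$ and
\begin{equation}\label{eq:sdp}
\Lambda_k=\max\Bigl\{\sqrt{k}\sum_{u,v}w(u,v)\Im Z_{uv}\ :\ Z\in\cZ,\ \ |\Im Z_{uv}|\le k^{-1/2}\text{ on every edge}\Bigr\}.
\end{equation}
Moreover, $\Imb_k\le\Lambda_k\le\min\{1,\sqrt{k}\,\lambda^*(A)\}$.
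\end{pro}

\section{Algorithm}\label{sec:algo}

Algorithm~\ref{alg} competes with the best $k$-clustering and returns $\ell$ clusters. It uses the constant
\begin{equation}\label{eq:kappa}
\kappa=\max_{0<x<1}\frac{2x^2}{\ln\frac{1}{1-x}}=0.8145\ldots
\end{equation}
and the point $q=0.7153\ldots$ at which this maximum is attained. The running time is polynomial in the input size and $\ell$. As usual, we ignore the arbitrarily small errors caused by finite precision.

\begin{algorithm}
\caption{Reweighted Hermitian clustering}\label{alg}
\begin{algorithmic}[1]
\Require a digraph; integers $k,\ell$; a parameter $\delta>0$
\State Compute an optimal solution $Z$ of~\eqref{eq:sdp}.
\State Set $n=\lfloor(1-\delta)\ln\ell/\ln\frac1{1-q}\rfloor$, and draw a standard complex Gaussian matrix $\Xi\in\C^{N\times n}$.
\State Embed each vertex $u$ as the row $g_u\in\C^n$ of $\bigl((1-\delta)Z+\delta I\bigr)^{1/2}\,\Xi$.
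\State Draw independent standard complex Gaussian vectors $y_1,\dots,y_\ell\in\C^n$.
\State Independently for each $u$, set $f(u)=j$ with probability proportional to
\[\exp\bigl(-|g_u-\sqrt{q}\,y_j|^2/(1-q)\bigr).\]
\State Return $f$.
\end{algorithmic}
\end{algorithm}

The embedding is spectral. If the infima defining $\Lambda_k$ are attained at $A'$ and $D$, then complementary slackness shows that the columns of $Z^{1/2}\Xi$ are top eigenvectors of $D^{-1}A'$. Line~5 is a soft assignment to the nearest of $\ell$ centres. A higher dimension $n$ retains more of $Z$ but is quantised more coarsely, and~\eqref{eq:kappa} balances these two effects.

\paragraph{Comparison with other spectral methods.}
Laenen and Sun~\cite{LS} and Tyler and Zanetti~\cite{TZ} analyse Hermitian clustering when the clusters form a path or a cycle and the spectrum has a gap. The Cheeger inequalities for magnetic Laplacians~\cite{LLPP} measure the distance from a cyclic pattern. Hayashi, Aksoy and Park~\cite{HAP} interpret the method of~\cite{CLSZ} as a relaxation of a flow objective. Lau, Tung and Wang~\cite{LTW} use reweighted eigenvalues for a different objective, directed conductance. Our results need neither a pattern nor a gap.

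\paragraph{Comparison with approximation algorithms.}
The algorithm of Alon and Naor~\cite{AN} approximates the net flow between one pair of sets within a constant factor. Together with the standard bound on the factorisation norm of a $k\times k$ sign matrix (see~\cite{LiS}), it gives an $O(\sqrt{k})$-approximation of $\Imb_k$. Estimating inner products from short random sketches is also classical~\cite{KNR}.

For a fixed meta-graph, \eqref{eq:imb} is a constraint satisfaction problem. Raghavendra's theorem~\cite{Rag} then identifies an optimal algorithm under the Unique Games Conjecture, but does not evaluate its guarantee. Here the meta-graph is free, $\ell$ may differ from $k$, and we compute the whole curve. The closest result in spirit is the optimal approximation curve for Max-Cut, due to O'Donnell and Wu~\cite{OW}.

\section{Analysis}\label{sec:analysis}

The solution of~\eqref{eq:sdp} gives each edge a value $X_{uv}=\sqrt{k}\Im Z_{uv}\in[-1,1]$, and the weighted mean of these values is $\Lambda_k$. We will show that the two labels $f(u),f(v)$ provide a noisy observation $\tau X_{uv}+\xi$, where from now on
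\[
\tau=\sqrt{\frac{\kappa\ln\ell}{k}},\qquad \bar\tau=\min\{1,\tau\}.
\]
The meta-graph must use this observation to tell an edge from its reversal. Hence, for $c\in[0,1]$, we define
\begin{equation}\label{eq:s}
s_\tau(c)=\inf\bigl\{d_{\mathrm{TV}}(\tau X+\xi,\,-\tau X+\xi)\ :\ X\text{ a random variable in }[-1,1],\ \E X=c\bigr\}.
\end{equation}

\begin{pro}\label{pro:s}
The function $s_\tau(c)$ is nondecreasing in $\tau$ and in $c$, and
\[
s_\tau(1)=2\Phi(\tau)-1,\qquad
s_\tau(c)=\sqrt{2/\pi}\;c\,\tau+O(\tau^2),\qquad
c-1/\tau\le s_\tau(c)\le c.
\]
Moreover, $|s_\tau(c)-s_{\tau'}(c')|\le|\tau-\tau'|+\tau|c-c'|$.
\end{pro}

For fixed $c>0$, it follows that $s_\tau(c)$ is of order $\bar\tau$. An additive error $o(\bar\tau)$ is therefore a relative error $o(1)$.

A \emph{unique game} is a distribution over triples $(u,v,\pi)$, where $u$ and $v$ lie in two disjoint sets of variables and $\pi$ is a permutation of $[R]$. Its value $\val$ is the largest probability that $\pi(\lambda(v))=\lambda(u)$, over labellings $\lambda$. The Unique Games Conjecture~\cite{Khot} states that, for every $\delta>0$ and some $R$, it is NP-hard to distinguish $\val\ge1-\delta$ from $\val\le\delta$. With $1/2-\delta$ in place of $1-\delta$, this is a theorem~\cite{KMS}. We say that it is \emph{UG-hard} to distinguish two properties if, for some $\delta>0$, a polynomial-time reduction maps the two cases of the conjecture to them.

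\begin{thm}[Main Theorem]\label{thm:main}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] There is $\delta>0$ such that, for all $k,\ell\ge k_0(\eps)$ and every digraph, the output of Algorithm~\ref{alg} satisfies
\[
\E\Imb(f)\ \ge\ s_\tau(\Lambda_k)-\eps\bar\tau\ \ge\ s_\tau(\Imb_k)-\eps\bar\tau .
\]
\item[(b)] For every $c\in(0,1]$ and all $k,\ell\ge k_0(\eps,c)$, it is UG-hard to distinguish
\[
\Imb_k\ge c-\eps\qquad\text{from}\qquad\Imb_\ell\le s_\tau(c)+\eps\bar\tau .
\]
With $c/4-\eps$ in place of $c-\eps$, the same problem is NP-hard.
\end{enumerate}
\end{thm}

The following special cases are immediate from Proposition~\ref{pro:s}.

\begin{cor}
The guarantees in (i) and (ii) are attained as $k\to\infty$, and are optimal in the sense of Theorem~\ref{thm:main}(b).
\begin{enumerate}
\item[(i)] If $\Imb_k\ge c$ for a fixed $c>0$, then one can find $k$ clusters with imbalance
\[
\bigl(\sqrt{2\kappa/\pi}-o(1)\bigr)\,c\,\sqrt{(\ln k)/k},\qquad\text{where }\sqrt{2\kappa/\pi}=0.720\ldots
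\]
\item[(ii)] If $\Imb_k=1-o(1)$ and $\beta>0$ is fixed, then one can find $e^{\beta k}$ clusters whose meta-graph predicts the direction of a fraction $\Phi(\sqrt{\kappa\beta})-o(1)$ of the edge weight.
\item[(iii)] For every $k$, one can find $2^{O_\eps(k)}$ clusters with imbalance at least $\Imb_k-\eps$. If $\ell=2^{o(k)}$ and $k$ is large, then it is NP-hard to distinguish $\Imb_k\ge1/4-\eps$ from $\Imb_\ell\le\eps$.
\end{enumerate}
\end{cor}

For Max-Cut, hardness results of this kind reduce to Borell's theorem that halfspaces maximise Gaussian noise stability~\cite{KKMO,MOO}. In our setting, we need to control every partition of Gaussian space into $\ell$ parts together with every meta-graph.

A \emph{quantiser} is a measurable map $F:\R^d\to\Delta_\ell$, where $d$ is arbitrary. Let $g,g'$ be jointly Gaussian standard vectors with $\E\,g\,g'^{\top}=\rho I$. Given two quantisers $F,F'$, draw labels $M\sim F(g)$ and $M'\sim F'(g')$ with independent randomness, and let $P_\rho$ be the law of $(M,M')$.

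\begin{thm}\label{thm:gauss}
For every finitely supported signed measure $\nu$ on $\R$,
\[
\limsup_{\ell\to\infty}\ \sup_{d,F,F'}\ \Bigl\|\int P_{t/\sqrt{\ln\ell}}\;\nu(dt)\Bigr\|_1
\ \le\ \Bigl\|\int\cN\bigl(t\sqrt\kappa,\,1\bigr)\,\nu(dt)\Bigr\|_1 .
\]
\end{thm}

In words, for every test about a correlation $\rho$ of order $1/\sqrt{\ln\ell}$, the two labels are asymptotically no more useful than the single observation $\rho\sqrt{\kappa\ln\ell}+\xi$.

Inference about a correlation from compressed data has a long history. Quantising both sides through Gaussian test channels, as Algorithm~\ref{alg} does, goes back to Zhang and Berger~\cite{ZB}. Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} found the optimal mean squared error when the two parties can interact. A mutual information version of the problem is studied in~\cite{DOS}.

The constant $\kappa$ comes from a rate--distortion calculation. That calculation only bounds a second moment, which does not suffice for a sharp bound in total variation. The main new step is to show that, after a small refinement, the log-likelihood ratio of \emph{any} two quantisers is asymptotically a mixture of Gaussians.

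Theorem~\ref{thm:main} has an additive error, and says nothing when $\Imb_k$ is very small. Our last result is a multiplicative Cheeger-type inequality that covers this case and identifies the optimal approximation ratio.

\begin{thm}\label{thm:ratio}
For $k\ge4$, every digraph satisfies
\[
\bigl(1-O(1/\log k)\bigr)\,\lambda^*(A)\ \le\ \Imb_k\ \le\ \sqrt{k}\,\lambda^*(A),
\]
and a polynomial-time algorithm attains the lower bound in expectation. As $k\to\infty$, approximating $\Imb_k$ within a factor $(1-o(1))\sqrt{k}$ is UG-hard, and within a factor $(1/4-o(1))\sqrt{k}$ is NP-hard. Both hardness results remain true if the algorithm may use any fixed number of clusters.
\end{thm}

\appendix
\section{Appendix}

Section~\ref{app:alg} proves the two propositions and the algorithmic results. Section~\ref{app:gauss} proves Theorem~\ref{thm:gauss}, and Section~\ref{app:hard} deduces the hardness results.

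\subsection{Omitted proof details for the algorithms}\label{app:alg}

\begin{proof}[Proof of Proposition~\ref{pro:sdp}]
Let $A'$ be purely imaginary and Hermitian, and let $Y$ be real and diagonal. Complex conjugation shows that $Y\succeq A'$ if and only if $Y\succeq-A'$. By this and semidefinite duality,
\[
\lambda^*(A')=\inf\{\tfrac12\tr Y: Y\succeq A'\}=\max_{Z\in\cZ}\tfrac12\tr(A'Z).
\]
The first claim follows because $\frac12\tr(AZ)=\sum_{u,v}w(u,v)\Im Z_{uv}$.

Write $A'=A-E$. Since $\cZ$ is compact and convex, the minimax theorem gives
\[
\Lambda_k=\max_{Z\in\cZ}\Bigl\{\tfrac{\sqrt k}{2}\tr(AZ)+\tfrac12\inf_E\bigl(\|E\|_1-\sqrt{k}\tr(EZ)\bigr)\Bigr\}.
\]
The infimum is $0$ if $|\Im Z_{uv}|\le k^{-1/2}$ on every edge, and $-\infty$ otherwise. This proves~\eqref{eq:sdp}, and hence both upper bounds on $\Lambda_k$.

Finally, take $f$ and $\sigma$ as in~\eqref{eq:imb}, and put $Z^0=((\sigma^\top\sigma)^{1/2}+\ii\sigma)/\sqrt{k}$. This matrix is positive semidefinite, because $(\sigma^\top\sigma)^{1/2}$ is the absolute value of the Hermitian matrix $\ii\sigma$. Also $Z^0_{aa}\le\sqrt{(\sigma^\top\sigma)_{aa}/k}\le1$. Set $Z_{uv}=Z^0_{f(u),f(v)}$ and raise the diagonal entries to $1$. The result is feasible for~\eqref{eq:sdp}, and $\sqrt{k}\Im Z_{uv}=\sigma_{f(u),f(v)}$. Hence $\Imb_k\le\Lambda_k$.
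\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:s}]
By the symmetry of $\xi$,
\begin{equation}\label{eq:odd}
d_{\mathrm{TV}}(\tau X+\xi,-\tau X+\xi)=\sup\bigl\{\E\varphi(\tau X+\xi):\varphi\text{ odd},\ |\varphi|\le1\bigr\}.
\end{equation}
Mixing the law of $X$ with a point mass at $0$ scales its mean and~\eqref{eq:odd} by the same factor. This gives monotonicity in $c$, and $s_\tau(c)\le c$. Adding independent Gaussian noise and rescaling gives monotonicity in $\tau$. If $c=1$, then $X=1$ and the distance is $2\Phi(\tau)-1$.

The density of $\tau X+\xi$ is $\Phi'-c\tau\Phi''+O(\tau^2)$ in $L^1$, and $\int|\Phi''|=\sqrt{2/\pi}$. This gives the expansion. Taking $\varphi(x)$ to be $x/\tau$ truncated to $[-1,1]$ gives $s_\tau(c)\ge c-1/\tau$.

For the last claim, note that $x\mapsto\E\varphi(x+\xi)$ is $1$-Lipschitz. Moreover, moving $X$ towards $1$ or $-1$ produces a variable $X'$ with mean $c'$ and $\E|X-X'|=|c-c'|$.
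\end{proof}

We now analyse Algorithm~\ref{alg}. Fix $\delta$ and two distinct adjacent vertices $u,v$. Limits are taken as $\min\{k,\ell\}\to\infty$, uniformly in the digraph and in $u,v$. The pair $(g_u,g_v)$ consists of $n$ independent pairs of standard complex Gaussians with correlation $\zeta=(1-\delta)Z_{uv}$. We denote its density by $\Gamma_\zeta$. With independent standard complex Gaussian vectors $h,h'$, put
\[
y=\sqrt{q}\,g_u+\sqrt{1-q}\,h,\qquad y'=\sqrt{q}\,g_v+\sqrt{1-q}\,h'.
\]
The first lemma says that the centres chosen for $u$ and $v$ behave like $y$ and $y'$. Its use of Jensen's inequality follows~\cite{YAG}.

\begin{lem}\label{lem:cover}
If $\Theta:\C^n\times\C^n\to[-1,1]$ is antisymmetric, then, uniformly in $\Theta$,
\[
\E\,\Theta(y_{f(u)},y_{f(v)})=\E\,\Theta(y,y')+o(\bar\tau).
\]
\end{lem}

\begin{proof}
The density of $y$ given $g_u=g$, relative to the standard Gaussian law, is
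\[
r(g,y)=(1-q)^{-n}e^{|y|^2-|y-\sqrt{q}g|^2/(1-q)}=(1-q)^{-n}e^{|g|^2-|g-\sqrt{q}y|^2/(1-q)} .
\]
Thus $f(u)=j$ with probability $r(g_u,y_j)/(\ell R_u)$, where $R_u=\ell^{-1}\sum_jr(g_u,y_j)$.

Consider the law of $(g_u,g_v,y_{f(u)},y_{f(v)})$ restricted to the event $f(u)\ne f(v)$. The centres are exchangeable, so its density relative to the law of $(g_u,g_v,y,y')$ is
\[
\Bigl(1-\frac1\ell\Bigr)\,\E\Bigl[\frac1{R_uR_v}\Bigm|g_u,g_v,\ y_1=y,\ y_2=y'\Bigr]
\ \ge\ \frac{1-1/\ell}{(1+e_u)(1+e_v)} .
\]
Here $e_x=(r(g_x,y)+r(g_x,y'))/\ell$, and we used the convexity of $(a,b)\mapsto1/(ab)$.

By the law of large numbers, $|y|^2/n$ and $|y'|^2/n$ tend to $1$. Likewise, the squared distance from each of $y,y'$ to each of $\sqrt{q}g_u,\sqrt{q}g_v$ is at least $(1-q-o(1))n$. So with probability $1-o(1)$, all four values of $r$ are at most $(1-q)^{-n}e^{o(n)}=o(\ell)$. Hence the laws of the two quadruples are at total variation distance $o(1)$.

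To gain the factor $\bar\tau$, let
\[
\psi(g_u,g_v)=\E\bigl[\Theta(y_{f(u)},y_{f(v)})-\Theta(y,y')\bigm|g_u,g_v\bigr].
\]
This function is bounded and antisymmetric, and we have shown that $\E\psi^2=o(1)$. Exchanging $g_u$ and $g_v$ turns $\Gamma_\zeta$ into $\Gamma_{\bar\zeta}$. By the Cauchy--Schwarz inequality,
\[
|\E\psi|=\frac12\Bigl|\int\psi\,(\Gamma_\zeta-\Gamma_{\bar\zeta})\Bigr|
\le(\E\psi^2)^{1/2}\,\bigl\|\Gamma_\zeta^{1/2}-\Gamma_{\bar\zeta}^{1/2}\bigr\|_2 .
\]
The square of the last factor is at most $2$. Since $|\zeta|\le1-\delta$, it is also at most $\KL(\Gamma_\zeta\|\Gamma_{\bar\zeta})=O_\delta(n|\Im\zeta|^2)=O_\delta(\tau^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\varphi$ be odd with $|\varphi|\le1$. Write $\langle y,y'\rangle=\sum_jy(j)\overline{y'(j)}$, and define the antisymmetric function
\[
\Theta(y,y')=\E_\xi\,\varphi\Bigl(\sqrt{2/n}\,\Im\langle y,y'\rangle+\hat\alpha\,\xi\Bigr),\qquad\hat\alpha=\frac{\Re\langle y,y'\rangle}{n}.
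\]
The term $\hat\alpha\xi$ removes the dependence of the variance on $\Re Z_{uv}$, as we now show.

Let $q\zeta=\alpha+\ii\beta$, $\chi=|y'|^2/n$ and $\mu=\sqrt{2n}\,\beta$. Note that $|\mu|\le\tau$. We can write $y=(\alpha+\ii\beta)y'+\sqrt{1-\alpha^2-\beta^2}\,h''$, where $h''$ is standard and independent of $y'$. Hence, given $y'$ and $\hat\alpha$, the argument of $\varphi$ is exactly Gaussian, with mean $\mu\chi$ and variance
\[
V=(1-\alpha^2-\beta^2)\chi+\hat\alpha^2 .
\]
We have $V\ge(1-q^2)\chi$. Since $|\beta|\le k^{-1/2}$, we also have $V\to1$ in probability.

The function $G(x,V)=\E_\xi\varphi(x+\sqrt{V}\xi)$ vanishes at $x=0$ and is $V^{-1/2}$-Lipschitz in $x$. Comparing the two Gaussian densities, and their derivatives, in $L^1$ gives
\[
|G(x,V)-G(x,1)|\le\min\{1,|x|\}\,\omega(V),
\]
where $\omega(V)=O(1+V^{-1/2})$ and $\omega(V)\to0$ as $V\to1$. Therefore
\[
\E\,\Theta(y,y')=\E\,G(\mu\chi,V)=G(\mu,1)+O(|\beta|)+o(\bar\tau).
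\]
Here $|\beta|\le k^{-1/2}=o(\bar\tau)$. Also $\mu=\tau'X_{uv}$, where
\[
\tau'=(1-\delta)q\sqrt{2n/k}=\bigl((1-\delta)^{3/2}+o(1)\bigr)\tau .
\]

Now use the meta-graph $\sigma_{jj'}=\Theta(y_j,y_{j'})$ in~\eqref{eq:imb}. By Lemma~\ref{lem:cover},
\[
\E\Imb(f)\ge\sum_{u,v}w(u,v)\,\E\varphi(\tau'X_{uv}+\xi)-o(\bar\tau),
\]
where loops contribute zero to both sides. We optimise over $\varphi$ and apply~\eqref{eq:odd} to the value $X_{uv}$ of an edge drawn from $w$. This gives $\E\Imb(f)\ge s_{\tau'}(\Lambda_k)-o(\bar\tau)$. For small $\delta$, Proposition~\ref{pro:s} yields
\[
s_\tau(\Lambda_k)-s_{\tau'}(\Lambda_k)\le\min\{2\delta\tau,2/\tau\}\le2\sqrt\delta\,\bar\tau .
\]
This proves the first inequality of the theorem. The second follows from $\Lambda_k\ge\Imb_k$.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:ratio}]
The upper bound is part of Proposition~\ref{pro:sdp}. For the lower bound, let $Z\in\cZ$ attain $\lambda^*(A)$, and put $b_{uv}=\Im Z_{uv}$. The set $\cZ$ is closed under conjugation and entrywise products. For odd $r$, expanding $((Z_{uv}-\overline{Z_{uv}})/2\ii)^r$ writes the matrix $(b_{uv}^r)$ as a convex combination of imaginary parts of members of $\cZ$. Hence
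\begin{equation}\label{eq:powers}
\Bigl|\sum_{u,v}w(u,v)\,b_{uv}^r\Bigr|\le\lambda^*(A)\qquad\text{for every odd }r .
\end{equation}

Let $n=\lfloor\log_4k\rfloor$, and let $g_u$ be the rows of $Z^{1/2}\Xi$. Label $u$ by the signs of the $2n$ real coordinates of $g_u$. The average
\[
\hat\beta_{uv}=\frac1n\sum_j\sgn(\Im g_u(j))\sgn(\Re g_v(j))
\]
depends only on the labels of $u$ and $v$. Its terms are independent signs with mean $\beta(b_{uv})$, where $\beta(b)=\frac2\pi\arcsin b$. Thus
\[
\E\sin\bigl(\tfrac\pi2\hat\beta_{uv}\bigr)=\Im\Bigl(\cos\tfrac{\pi}{2n}+\ii\,\beta(b_{uv})\sin\tfrac{\pi}{2n}\Bigr)^n .
\]
Consider the Banach algebra of power series in $b$, with the $\ell^1$ norm on the coefficients. In this algebra $\beta$ has norm $1$, so the $n$-th power above equals $e^{\ii\pi\beta/2}+O(1/n)$. Its imaginary part is therefore $b$ plus an odd series of norm $O(1/n)$.

Take as meta-graph the antisymmetric part of $\sin(\frac\pi2\hat\beta)$, which has the same expectation. By~\eqref{eq:powers}, the expected imbalance is at least $(1-O(1/n))\lambda^*(A)$.
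\end{proof}

\subsection{Proof of the Gaussian theorem}\label{app:gauss}

Throughout this section, $L=\ln\ell\to\infty$, $\gamma$ is the standard Gaussian measure on $\R^d$, and all estimates are uniform in $d$. The symbols $o_P$ and $O_P$ refer to bounds in probability. We write
\[
T_\rho f(x)=\int f\bigl(\rho x+\sqrt{1-\rho^2}\,z\bigr)\,d\gamma(z),\qquad\cE_a(x)=e^{\langle a,x\rangle-|a|^2/2}.
\]
Let $H_r(f)$ be the $r$-th Hermite coefficient tensor of $f\in L^2(\gamma)$. For smooth $f$ it equals $\int\nabla^rf\,d\gamma$. We have
\[
\|T_\rho f\|_2^2=\sum_r\frac{\rho^{2r}|H_r(f)|^2}{r!},\qquad H_r(T_\rho f)=\rho^rH_r(f),\qquad H_r(\cE_a)=a^{\otimes r}.
\]
Gaussian hypercontractivity states that $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$; see~\cite{OD}. If $0\le f\le B$ and $\int f\,d\gamma=z>0$, it gives
\begin{equation}\label{eq:level}
\|T_\rho f\|_2\le z\,(B/z)^{\rho^2},\qquad|H_r(f)|^2\le e^2\,r!\,z^2\bigl(1+\ln(B/z)\bigr)^r .
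\end{equation}
The second bound follows from the first by taking $\rho^{-2}=1+\ln(B/z)$.

The next lemma says that a measure which is narrow in every direction looks like a shifted Gaussian after strong noise. It is similar in spirit to the mean-field approximations of Eldan~\cite{Eldan}.

\begin{lem}\label{lem:mf}
Suppose that $0\le f\le e^{2L}$, $z=\int f\,d\gamma=O(1)$, $|m|^2\le4L$, and
\[
\sup_{|e|=1}\int|\langle x-m,e\rangle|\,f\,d\gamma=o(\sqrt{L}).
\]
Then $\sup_{|e|=1}\int\langle x-m,e\rangle^2f\,d\gamma=o(L)$. Moreover, $\|T_\rho f-z\,\cE_{\rho m}\|_2\to0$ whenever $\rho=O(L^{-1/2})$.
\end{lem}

\begin{proof}
Since $\int e^{\langle x,e\rangle^2/4}f\,d\gamma\le\sqrt2\,e^{2L}$, we have $\int\langle x-m,e\rangle^4f\,d\gamma=O(L^2)$. H\"older's inequality between the first and fourth moments proves the first claim.

Along a subsequence on which $z\to0$, the second claim follows from~\eqref{eq:level}. So we may divide by $z$, and assume that $z=1$ and $f\le e^{3L}$.

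Let $h=T_{1/2}f$ and $f_x(\cdot)=f(x/2+\sqrt3\,(\cdot)/2)$. Then $\int f_x\,d\gamma=h(x)$ and $\nabla^rh(x)=3^{-r/2}H_r(f_x)$. By~\eqref{eq:level},
\[
\int\frac{|\nabla^rh|^2}{h}\,d\gamma\le O_r(1)\int h\,(1+3L-\ln h)^r\,d\gamma=O_r(L^r).
\]
Gaussian integration by parts gives
\[
H_{r+1}(h)-\tfrac{m}{2}\otimes H_r(h)=\int\bigl(x-\tfrac m2\bigr)\otimes\nabla^rh\,d\gamma .
\]
Apply the Cauchy--Schwarz inequality to each coordinate of $\nabla^rh$ separately. The squared norm of the right-hand side is then at most
\[
\sup_{|e|=1}\int\bigl\langle x-\tfrac m2,e\bigr\rangle^2h\,d\gamma\cdot\int\frac{|\nabla^rh|^2}{h}\,d\gamma
=\bigl(\tfrac34+o(L)\bigr)\,O_r(L^r)=o(L^{r+1}).
\]
By induction, $|H_r(f)-m^{\otimes r}|=o(L^{r/2})$ for every fixed $r$. So each Hermite component of $T_\rho f-\cE_{\rho m}$ tends to zero. Finally, $T_{2\rho}f$ and $\cE_{2\rho m}$ are bounded in $L^2(\gamma)$. Hence the components of degree above $r$ contribute only $O(4^{-r})$ to the squared norm.
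\end{proof}

For a quantiser, let $p_j$ be the probability of label $j$. Given that label, let $f_j$ be the density of $g$ relative to $\gamma$, and let $m_j$ be the mean of $g$. We will use the following standard bound, valid for every probability measure $\mu$ and in every orthonormal basis:
\begin{equation}\label{eq:maxent}
2\KL(\mu\|\gamma)\ge\sum_{s=1}^d\bigl(\E_\mu x_s^2-1-\ln\operatorname{Var}_\mu x_s\bigr)\ge|\E_\mu x|^2 .
\end{equation}
It holds because a product Gaussian maximises entropy among measures with given coordinate variances. The next lemma is the rate--distortion calculation that produces $\kappa$.

\begin{lem}\label{lem:rd}
Suppose that $f_j\le e^{(1+o(1))L}$ for all $j$. Let $\pi$ be a distribution on the labels with $\KL(\pi\|p)=o(L)$, and fix $\eta>0$. Then $Q=\sum_j\pi_jm_jm_j^\top$ is a sum of two positive semidefinite matrices $Q_1,Q_2$ with
\[
\|Q_1\|\le1+\eta,\qquad\tr(Q_1^2)\le\bigl((1+\eta)^2\kappa+o(1)\bigr)L,\qquad\tr Q_2=o(L).
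\]
\end{lem}

\begin{proof}
Work in an eigenbasis of $Q$, with eigenvalues $q_s$. Let $\mu=\sum_j\pi_jf_j\gamma$ and $a_s=\E_\mu x_s^2$, so that $q_s\le a_s$. Since $\sum_jp_jf_j=1$, data processing gives $\KL(\mu\|\gamma)=o(L)$. By~\eqref{eq:maxent}, $\sum_s(a_s-1-\ln a_s)=o(L)$. Hence the coordinates with $a_s>1+\eta$ satisfy $\sum a_s=o(L)$. Let $Q_2$ be the part of $Q$ on these coordinates, and let $Q_1$ be the rest.

Next, apply~\eqref{eq:maxent} to each $f_j\gamma$ and average over $j\sim\pi$. The average variance of $x_s$ is $a_s-q_s$. By Jensen's inequality,
\[
(2+o(1))L\ge\sum_s\bigl(a_s-1-\ln(a_s-q_s)\bigr)\ge\sum_s\ln\frac1{1-q_s/a_s}\ge\frac2\kappa\sum_s\Bigl(\frac{q_s}{a_s}\Bigr)^2 .
\]
The last step is the definition~\eqref{eq:kappa} of $\kappa$. This gives the bound on $\tr(Q_1^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take a sequence of pairs of quantisers along which the limit superior is attained. We may pass to subsequences freely. Let $\mathcal T\subset\R\setminus\{0\}$ be a countable dense set that contains the nonzero points of the support of $\nu$. Primes refer to the second quantiser.

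\medskip\noindent\emph{Step 1: making the cells narrow.}
With probability $1/L$, replace each label by a uniformly random one. This changes every $P_\rho$ by $O(1/L)$, and ensures that $p_j\ge1/(\ell L)$.

We now refine the labels, which can only increase the norm we want to bound. A related clean-up step appears in~\cite{GSTW}. Let
\[
a_j=\max_{|e|=1}\int|\langle x-m_j,e\rangle|\,f_j\,d\gamma .
\]
Split every label $j$ into two labels of equal probability, at the median of $\langle x,e\rangle$ for a maximising $e$. The two new means are $m_j\pm b$, where $\langle b,e\rangle$ is the mean absolute deviation from the median. This deviation is at least $a_j/2$. So one round of splitting increases $\E|m_M|^2$ by at least $\E a_M^2/4$.

During the first $\lfloor\sqrt{L}\rfloor$ rounds we have
\begin{equation}\label{eq:cells}
f_j\le\ell L2^{\sqrt{L}}=e^{(1+o(1))L}\qquad\text{and, by~\eqref{eq:maxent},}\qquad|m_j|^2\le4L
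\end{equation}
for all $j$. Hence $\E a_M^2=O(\sqrt{L})$ at one of these rounds, and we stop there. We do the same for the second quantiser. From now on, \eqref{eq:cells} holds, and $a_M$ and $a'_{M'}$ are $o_P(\sqrt{L})$.

\medskip\noindent\emph{Step 2: the likelihood ratio.}
In the rest of the proof, $(g,M)$ and $(g',M')$ are independent. Abbreviate $f=f_M$, $m=m_M$, $f'=f'_{M'}$ and $m'=m'_{M'}$. Put
\[
\theta=\frac{m}{\sqrt{L}},\qquad Y=\langle\theta,g'\rangle,\qquad S=\langle\theta,m'\rangle=\E[Y\mid M,M'],
\]
and
\[
\Psi(t)=\E\bigl[\cE_{t\theta}(g')\bigm|M,M'\bigr]=\int f'(x+t\theta)\,d\gamma(x).
\]
Given $M$, the variable $Y$ is centred Gaussian with variance $|\theta|^2\le4$. By Jensen's inequality, all moments of $\Psi(t)$ and $e^{tS}$ are bounded for fixed $t$.

The density of $P_\rho$ relative to $P_0$ is $\E[T_\rho f(g')\mid M,M']$. By Lemma~\ref{lem:mf}, $\|T_{t/\sqrt{L}}f-\cE_{t\theta}\|_2$ tends to zero in probability, and it is bounded by~\eqref{eq:level} and~\eqref{eq:cells}. Hence
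\begin{equation}\label{eq:lr}
\frac{dP_{t/\sqrt{L}}}{dP_0}-\Psi(t)\to0\qquad\text{in }L^2 .
\end{equation}

\medskip\noindent\emph{Step 3: a very noisy copy of $m$ determines $U(t)=\Psi(t)e^{-tS}$.}
Let $W=\eps m+z$, where $z\sim\gamma$ is independent of everything else and $\eps>0$ is fixed for now. Let $\cH$ be the $\sigma$-field generated by $W$ and $M'$.

We apply Lemma~\ref{lem:mf} to the function $f'(\cdot+t\theta)$ and the vector $m'$. The integral of this function is $\Psi(t)=O_P(1)$. Uniformly over unit vectors $e$,
\[
\int|\langle x-m',e\rangle|\,f'(x+t\theta)\,d\gamma
=\int|\langle x-m'-t\theta,e\rangle|\,\cE_{t\theta}\,f'\,d\gamma=o_P(\sqrt{L}).
\]
The last step uses the Cauchy--Schwarz inequality, the first claim of Lemma~\ref{lem:mf} for $f'$, and $\int\cE_{t\theta}^2f'\,d\gamma=O_P(1)$. So the lemma applies.

Take $\rho=t/(\eps\sqrt{L})$, so that $\rho W=\rho z+t\theta$. Then
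\[
T_\rho f'(W)=T_\rho[f'(\cdot+t\theta)](z)=\Psi(t)\,\cE_{\rho m'}(z)+o_P(1)=U(t)\,\cE_{\rho m'}(W)+o_P(1).
\]
Both $T_\rho f'(W)$ and $\cE_{\rho m'}(W)$ are $\cH$-measurable, and $\ln\cE_{\rho m'}(W)=O_P(1)$. Thus $U(t)$ is within $o_P(1)$ of an $\cH$-measurable variable. Since $U(t)$ has bounded moments,
\begin{equation}\label{eq:sketch}
U(t)-\E[U(t)\mid\cH]\to0\qquad\text{in }L^2 .
\end{equation}
By a diagonal argument, we can let $\eps\to0$ so slowly that~\eqref{eq:sketch} still holds for all $t\in\mathcal T$. The Gaussian channel bound on mutual information then gives
\begin{equation}\label{eq:info}
I(M;W)\le\tfrac12\eps^2\,\E|m|^2=o(L).
\end{equation}

\medskip\noindent\emph{Step 4: the noisy copy says nothing about $\Psi(t)$.}
Let $\theta_1,\theta_2$ be conditionally independent copies of $\theta$ given $W$. By~\eqref{eq:info}, $I(\theta_1;\theta_2)=o(L)$. If the two copies were independent, then Jensen's inequality and $m=\E[g\mid M]$ would give $\E\exp(L\langle\theta_1,\theta_2\rangle^2/16)\le\sqrt2$. The Donsker--Varadhan inequality therefore yields
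\[
\E\langle\theta_1,\theta_2\rangle^2\le\frac{16}{L}\bigl(I(\theta_1;\theta_2)+1\bigr)=o(1).
\]
Now $\E[\Psi(t)\mid\cH]$ is a conditional expectation of $\E[\cE_{t\theta}(g')\mid W,g']$. The latter has mean $1$ and second moment $\E e^{t^2\langle\theta_1,\theta_2\rangle}=1+o(1)$. So $\E[\Psi(t)\mid\cH]\to1$ in $L^2$. Since $\Psi(t)=U(t)e^{tS}$, combining this with~\eqref{eq:sketch} gives
\begin{equation}\label{eq:factor}
U(t)\,\E[e^{tS}\mid\cH]\to1\qquad\text{in probability, for every }t\in\mathcal T .
\end{equation}

\medskip\noindent\emph{Step 5: Gaussianity.}
Let $\mu_1$ be the conditional law of $Y-S$ given $(M,M')$, and let $\mu_2$ be the conditional law of $S$ given $\cH$. Write $\hat\mu(t)=\int e^{tx}\,d\mu$. Since $U(t)=e^{-t^2|\theta|^2/2}\hat\mu_1(t)$, equation~\eqref{eq:factor} reads
\[
\hat\mu_1(t)\,\hat\mu_2(t)\,e^{-t^2|\theta|^2/2}\to1 .
\]
Place all members of the sequence on one probability space. After passing to a subsequence, this convergence holds almost surely for all $t\in\mathcal T$. Fix such an outcome.

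The measure $\mu_1$ is centred, so $\hat\mu_1\ge1$. By convexity, $\hat\mu_2$ is then bounded on compact sets. Since $\hat\mu_2(t)\ge1/\hat\mu_2(-t)$, the same is true of $\hat\mu_1$. Both sequences of measures are therefore tight, and their exponential moments converge along weakly convergent subsequences. It follows that any pair of limit points has a centred Gaussian convolution.

Cram\'er's theorem~\cite{Cramer} states that both factors of a Gaussian law are Gaussian, possibly degenerate. Both are centred here, because $\mu_1$ is. Writing $v=\E[S^2\mid\cH]$, we conclude that $\mu_2$ is asymptotically $\cN(0,v)$. By~\eqref{eq:factor},
\begin{equation}\label{eq:lan}
\Psi(t)=e^{tS-vt^2/2}+o_P(1)\qquad\text{for }t\in\mathcal T\cup\{0\}.
\end{equation}

\medskip\noindent\emph{Step 6: the variance is at most $\kappa$.}
We have $v=m'^\top Q_W\,m'/L$, where $Q_W=\E[mm^\top\mid W]$. Suppose that $\Pr(v>\kappa+\delta)\ge2\delta$ along a subsequence, for some fixed $\delta>0$.

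By~\eqref{eq:info} and Markov's inequality, we can fix a value of $W$ with two properties. First, the conditional law of $M$ has divergence $o(L)$ from $p$. Second, the event $\{v>\kappa+\delta\}$, which now depends only on $M'$, has probability at least $\delta$.

Let $Q=Q_W$, and let $Q'$ be the conditional expectation of $m'm'^\top$ on this event. The conditional law of $M'$ has divergence at most $\ln(1/\delta)$ from $p'$. Also $\|Q'\|\le1/\delta$, because $\E\,m'm'^\top\preceq I$. Applying Lemma~\ref{lem:rd} to $Q$ and $Q'$ gives
\begin{align*}
(\kappa+\delta)L<\tr(QQ')
&\le\sqrt{\tr(Q_1^2)\tr(Q_1'^2)}+\|Q_1\|\tr Q_2'+\|Q'\|\tr Q_2\\
&\le\bigl((1+\eta)^2\kappa+o(1)\bigr)L .
\end{align*}
This is a contradiction for small $\eta$. Hence $v\le\kappa+o_P(1)$.

\medskip\noindent\emph{Conclusion.}
By Steps 5 and 6, along a subsequence $(S,v)$ converges in law to $(\sqrt{v_*}\,\xi,v_*)$, where $v_*\le\kappa$ is independent of $\xi$. By~\eqref{eq:lr}, \eqref{eq:lan} and uniform integrability,
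\[
\Bigl\|\int P_{t/\sqrt{L}}\,\nu(dt)\Bigr\|_1\to
\E\Bigl|\int e^{t\sqrt{v_*}\xi-v_*t^2/2}\,\nu(dt)\Bigr|
=\E\,\Bigl\|\int\cN(t\sqrt{v_*},1)\,\nu(dt)\Bigr\|_1 .
\]
Rescaling and adding independent noise maps $\cN(t\sqrt\kappa,1)$ to $\cN(t\sqrt{v_*},1)$ for all $t$ simultaneously. This operation cannot increase $\|\cdot\|_1$, so the theorem follows.
\end{proof}

We also need to vary $t$ along the sequence, and in particular to let it tend to zero.

\begin{lem}\label{lem:small}
For any two quantisers, $dP_{t/\sqrt{L}}/dP_0=1+\sum_{r\ge1}t^r\cL_r$, where
\[
\sum_rK^{2r}\|\cL_r\|_{L^2(P_0)}^2\le e^{2K^2}\qquad\text{whenever }2K^2\le L .
\]
In particular, $t\mapsto P_{t/\sqrt{L}}$ is uniformly Lipschitz in $\|\cdot\|_1$ on bounded sets. Moreover, $\|\cL_1\|_{L^1(P_0)}\le\sqrt{2\kappa/\pi}+o(1)$, uniformly over the quantisers.
\end{lem}

\begin{proof}
Let $f_j^{=r}$ be the degree-$r$ Hermite component of $f_j$. With $(g,M)$ and $(g',M')$ independent, we have $\cL_r=L^{-r/2}\,\E[f_M^{=r}(g')\mid M,M']$. By~\eqref{eq:level} with $B=1/p_j$, and by concavity,
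\[
\sum_rK^{2r}\|\cL_r\|_2^2\le\sum_jp_j\|T_{K/\sqrt{L}}f_j\|_2^2\le\sum_jp_j^{1-2K^2/L}\le\ell^{2K^2/L}=e^{2K^2}.
\]
For fixed $t\in(0,1)$, this bound and Theorem~\ref{thm:gauss} give
\[
t\,\|\cL_1\|_{L^1(P_0)}\le\|P_{t/\sqrt{L}}-P_0\|_1+O(t^2)\le t\sqrt{2\kappa/\pi}+o(1)+O(t^2).
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Proofs of the hardness results}\label{app:hard}

We use the long-code reduction of Khot, Kindler, Mossel and O'Donnell~\cite{KKMO}, with a skew-symmetric test. Let $p\equiv3\pmod4$ be prime. For $a,b\in\mathbb F_p$, let $\Omega_{ab}$ be the Legendre symbol of $b-a$. This is the meta-graph of the Paley tournament, and it satisfies
\[
\Omega^\top=-\Omega,\qquad\Omega\mathbf 1=0,\qquad\Omega\Omega^\top=pI-\mathbf 1\mathbf 1^\top .
\]
It is convenient to allow negative weights. An edge of negative weight can be replaced by the reversed edge with the opposite weight, without changing~\eqref{eq:imb}.

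\begin{lem}\label{lem:red}
Fix $p$, $\ell$ and $\eta>0$. Let $X$ be a finitely supported random variable with $|X|<\sqrt{p}$ and mean $c\ge0$. There are $\delta>0$ and a polynomial-time map from unique games to weights $w$ such that $\Imb_p\ge c(1-1/p)\val^2$, and such that $\val\le\delta$ implies
\[
\Imb_\ell\le\mathcal S+\eta,\qquad\text{where}\quad
\mathcal S=\sup_{d,F,F'}\tfrac12\bigl\|\E_X\bigl(P_{X/\sqrt{p}}-P_{-X/\sqrt{p}}\bigr)\bigr\|_1\le1 .
\]
If $|X|\le1$, then the weights are nonnegative and sum to $1$.
\end{lem}

\begin{proof}
Let $\mu_x$ be the signed measure on pairs $a,b\in\mathbb F_p^R$ with weights $\prod_{j}(1+x\Omega_{a_jb_j})/p^2$. It has total mass $1$, and is a probability measure if $|x|\le1$.

The vertices of the digraph are the pairs $(v,a)$, where $v$ is a variable on the second side of the game and $a\in\mathbb F_p^R$. Draw $u$, then two independent constraints $(u,v,\pi)$ and $(u,v',\pi')$ at $u$, and also draw $X$. For all $a,b$, put weight $\mu_X(a,b)$ on the edge from $(v,a\circ\pi)$ to $(v',b\circ\pi')$. Let $w$ be the expectation of these weights.

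\medskip\noindent\emph{Completeness.}
Given an optimal labelling $\lambda$, set $f(v,a)=a_{\lambda(v)}$ and $\sigma=\Omega$. The integral of $\Omega_{a_jb_{j'}}$ against $\mu_x$ is $x(1-1/p)$ if $j=j'$, and $0$ otherwise. Hence
\[
\Imb(f)\ge c(1-1/p)\Pr\bigl[\pi(\lambda(v))=\pi'(\lambda(v'))\bigr]\ge c(1-1/p)\val^2 .
\]

\medskip\noindent\emph{Soundness.}
Fix a clustering $f$ with $\ell$ labels and a meta-graph $\sigma$. Identify the labels with the vertices of $\Delta_\ell$, and let $f_u(a)=\E[f(v,a\circ\pi)\mid u]$. The objective in~\eqref{eq:imb} equals $\E_u\E_XB_X(f_u)$, where
\[
B_x(h)=\int h(a)^\top\sigma\,h(b)\,d\mu_x(a,b).
\]

Choose a real orthonormal basis $1,\chi_1,\dots,\chi_{p-1}$ of the functions on $\mathbb F_p$. Then $f_u$ is a polynomial $Q_u$ in the variables $\chi_s(a_j)$, with at most one variable from each coordinate $j$ in every monomial. Under $\mu_x$ these variables have mean zero, and
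\[
\int\chi_s(a_j)\chi_{s'}(b_j)\,d\mu_x=\rho J_{ss'},\qquad\rho=x/\sqrt{p}.
\]
Here $J$ represents $\Omega/\sqrt{p}$ on the functions of mean zero, so it is orthogonal and skew-symmetric. We let $J$ act on each of the $R$ blocks of $\R^{(p-1)R}$. These moments determine $B_x(f_u)$, so
\begin{equation}\label{eq:form}
B_x(f_u)=\E\,Q_u(g)^\top\sigma\,Q_u(J^\top g'),
\end{equation}
where $g,g'$ have correlation $\rho$. The bilinear form on the right has norm at most $\ell$ on $L^2$.

Let $Q_u^\alpha$ be obtained by multiplying the degree-$r$ part of $Q_u$ by $(1-\alpha)^r$. Replacing $Q_u$ by $Q_u^\alpha$ changes~\eqref{eq:form} by at most $2\ell\alpha/(1-|\rho|)$. We fix $\alpha>0$ so that this is at most $\eta/4$ for all values of $X$.

Let $\mathrm{Inf}_j^{\le r}(f_u)$ be the sum of the squared norms of the coefficients of the monomials that have degree at most $r$ and involve coordinate $j$. The invariance principle~\cite[Section~3]{MOO} states the following. For every $\eta'>0$ there are $r$ and $\iota>0$, depending only on $p,\alpha,\eta'$, such that if $\max_j\mathrm{Inf}_j^{\le r}(f_u)\le\iota$, then each component of $Q_u^\alpha(g)$ has mean squared distance at most $\eta'$ from $[0,1]$. We call such $u$ \emph{good}.

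The components of $Q_u^\alpha$ sum to $1$ identically. So for good $u$, the nearest-point projection $F_u$ of $Q_u^\alpha$ onto $\Delta_\ell$ is within $O_\ell(\sqrt{\eta'})$ of $Q_u^\alpha$ in $L^2$. We choose $\eta'$ so that replacing $Q_u^\alpha$ by $F_u$ costs at most another $\eta/4$.

After these two replacements, \eqref{eq:form} becomes $\int\sigma\,dP_\rho$ for the quantisers $F_u$ and $F_u\circ J^\top$. Exchanging $g$ and $J^\top g'$ has the same effect as changing the sign of $\rho$. Since $\sigma$ is skew-symmetric, $\int\sigma\,dP_{-\rho}=-\int\sigma\,dP_\rho$. Therefore
\[
\E_XB_X(f_u)\le\mathcal S+\eta/2\qquad\text{for every good }u.
\]

Suppose that the objective exceeds $\mathcal S+\eta$. Then $u$ fails to be good with probability at least $\eta/(2\ell)$. Label each such $u$ by a coordinate $j$ with $\mathrm{Inf}_j^{\le r}(f_u)>\iota$. Influences are convex and at most $1$. So at least a fraction $\iota/2$ of the constraints $(u,v,\pi)$ at $u$ satisfy
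\[
\mathrm{Inf}^{\le r}_{\pi^{-1}(j)}\bigl(f(v,\cdot)\bigr)\ge\iota/2 .
\]
Each $v$ has at most $2r/\iota$ coordinates with such an influence, and we label $v$ by a uniformly random one of them. This shows that $\val\ge\eta\iota^2/(8\ell r)$. Any smaller $\delta$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $p$ be the largest prime with $p\equiv3\pmod4$ and $p\le k$. Then $p/k\to1$ as $k\to\infty$. By Lemma~\ref{lem:red}, games of value close to $1$ give $\Imb_k\ge c-\eps$, and games of value close to $1/2$ give $\Imb_k\ge c/4-\eps$. It therefore suffices to choose $X\in[-1,1]$ with mean $c$ such that
\[
\mathcal S\le s_\tau(c)+o(\bar\tau)\qquad\text{as }\min\{k,\ell\}\to\infty .
\]
By passing to subsequences, we may assume that $\tau\to\tau_0\in[0,\infty]$. The correlation $X/\sqrt{p}$ equals $t/\sqrt{L}$, where $t=(1+o(1))\tau X/\sqrt\kappa$.

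If $\tau_0=\infty$, take $X\in\{0,1\}$. Then $\mathcal S\le c\le s_\tau(c)+1/\tau$.

If $0<\tau_0<\infty$, take a finitely supported $X$ that nearly attains $s_{\tau_0}(c)$. One is obtained by conditioning a nearly optimal variable on a fine partition of $[-1,1]$. Theorem~\ref{thm:gauss} and the Lipschitz bound of Lemma~\ref{lem:small} give
\[
\limsup\mathcal S\le d_{\mathrm{TV}}(\tau_0X+\xi,-\tau_0X+\xi).
\]
The right-hand side is arbitrarily close to $s_{\tau_0}(c)=\lim s_\tau(c)$.

If $\tau_0=0$, take $X=c$. Lemma~\ref{lem:small} and Proposition~\ref{pro:s} give
\[
\mathcal S\le t\bigl(\sqrt{2\kappa/\pi}+o(1)\bigr)+O(t^2)=\sqrt{2/\pi}\;c\,\tau+o(\tau)=s_\tau(c)+o(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the hardness claims in Theorem~\ref{thm:ratio}]
Apply Lemma~\ref{lem:red} with the same $p$, any $\ell$, and $X=(1-\eta)\sqrt{p}$. We obtain $\Imb_k\ge(1-\eta)(1-1/p)\sqrt{p}\,\val^2$, while $\val\le\delta$ implies $\Imb_\ell\le1+\eta$. Reverse the edges of negative weight and rescale the total weight to $1$. This does not change the ratio of the two bounds. As $\eta\to0$ and $k\to\infty$, the ratio is $(1-o(1))\sqrt{k}$ for games of value close to $1$, and $(1/4-o(1))\sqrt{k}$ for games of value close to $1/2$.
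\end{proof}

\end{document}
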